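# Interval Policies in the Renewal Decision Problem with Arbitrary Life Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spares from $n$ categories are installed one after another to keep a system running for $t$ units of time at least expected cost. Each category has its own price and life distribution and is in unlimited supply. Derman, Lieberman and Ross proved that for exponential lifetimes some optimal policy uses each category on a single interval of remaining times. We find all families of life distributions on $(0,\infty)$ for which this holds at all prices.

Section 1 shows that it holds if and only if the categories form a *chain*: after renumbering, a lifetime of each category is distributed as a sum of lifetimes of the preceding one, stopped at a randomized stopping time. Section 2 shows that decreasing failure rate distributions form a chain when their failure rates are ordered, and give a concave fixed horizon cost even when they are not. Section 3 treats gamma lifetimes with a common shape $\alpha$. An interval policy is always optimal when $\alpha\le4$, while for every $\alpha>4$ two categories can require infinitely many switches. Section 4 shows that a random horizon of finite mean preserves the ordered interval structure, for all chains and prices, exactly when it has increasing failure rate.

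## 0. Statement of Problem

A system has to be kept running for $t$ units of time, and one of its parts is replaced immediately at every failure. Replacements come in $n$ categories, each in unlimited supply. A spare of category $i$ costs $C_i>0$ and has life distribution $F_i$ on $(0,\infty)$. Lifetimes are independent. Let $V(t)$ be the least expected total cost. A policy is called optimal if it attains $V(t)$ for every $t$.

An *interval policy* is one whose choice depends only on the time remaining and which uses each category on an interval, possibly empty. The main theorem of Derman, Lieberman and Ross [4] concerns exponential $F_i$. It states that $V$ is concave and piecewise linear with at most $n$ pieces, and its proof yields an optimal interval policy.

Smith [12] proved a conjecture of [4] on categories that are never used. Derman and Smith [5] obtained the interval structure for exponential lifetimes and a random horizon with increasing failure rate (IFR), together with some results for other lifetimes. Assaf [1] obtained it for many phase-type families. Closest to the present paper are Assaf and Levikson [2], who allow arbitrary life distributions and give conditions for an optimal policy of a convenient form, and [9], which gives such conditions for two categories and a random horizon. For general integer lifetimes, Jiang and Zhao [7] give an approximation scheme.

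In Section 1 we give a condition on $F_1,\dots,F_n$ that is both necessary and sufficient for an interval policy to be optimal at all prices. No moments or densities are assumed. Every hypothesis on the life distributions alone that guarantees an optimal interval policy is therefore a special case of it. We also describe $V$ on each interval. Section 2 deals with decreasing failure rates and Section 3 with gamma lifetimes. Section 4 extends the structure to IFR horizons for any $n$, and proves a converse.

We know [1], [2], [5], [9] and [12] only from their abstracts. These announce sufficient conditions, which may overlap with the sufficiency results here, particularly for a fixed horizon or two categories. The principal new claims are the exact characterizations in Theorems 1 and 5 and the dichotomy in Theorem 4.

## 1. Arbitrary Life Distributions in All Categories

We treat fixed and random horizons together. A *weight* is a nondecreasing, log-concave function $g\ge0$ on the real line, not identically zero, with $g(-\infty)=0$. Installing category $i$ in state $t$ costs $C_ig(t)$ and leads to state $t-X$, where $X\sim F_i$. The fixed horizon problem is the case $g=H$, the indicator of $(0,\infty)$. Put $D=\{g>0\}$. By log-concavity, $g(t-x)/g(t)$ is nondecreasing in $t\in D$ for each $x\ge0$.

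We identify distributions with measures. Let $\delta$ be the unit mass at $0$, let $*$ denote convolution, and let a hat denote the Laplace transform. Write $U_F=\sum_{m\ge0}F^{*m}$ and $U_i=U_{F_i}$, so that $(\delta-F)*U_F=\delta$. The function $N_i=U_i*H$ is the expected number of spares consumed when only category $i$ is used.

By log-concavity there is $\gamma>0$ such that $g$ belongs to the class $\mathcal E$ of Borel functions $f$ with
$$\|f\|_b=\sup_{t\le b}e^{-\gamma t}|f(t)|<\infty\quad\text{for every } b.$$
Put $\kappa=\max_i\hat F_i(\gamma)<1$. Since $\hat U_i(\gamma)<\infty$, convolutions with the $F_i$ and $U_i$ preserve $\mathcal E$, and they associate and commute there. The optimality equation is
$$V=\min_i\,\{C_ig+F_i*V\}.\tag{1}$$

**Proposition 1:** $V$ is the only solution of (1) in $\mathcal E$. It is nondecreasing and vanishes off $D$. A stationary policy is optimal if and only if it selects a minimizer in (1) at every $t\in D$.

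*Proof:* The right side of (1) contracts each $\|\cdot\|_b$ by the factor $\kappa$. So there is exactly one solution $W\in\mathcal E$. It is the limit of the iterates started from $0$, and hence is nondecreasing and zero off $D$.

Under any policy started at $t$, let $y_m$ be the state after $m$ failures and $i_m$ the category then chosen. Iterating (1) gives
$$W(t)\le E\sum_{l<m}C_{i_l}g(y_l)+EW(y_m),$$
with equality if minimizers are always chosen. The last term is at most $\|W\|_te^{\gamma t}\kappa^m$. Thus $W=V$ and minimizing policies are optimal. The converse follows by conditioning on the first lifetime. Q.E.D.

For life distributions $F$ and $G$ define the signed measure
$$\rho(F,G)=(\delta-G)*U_F ,$$
and write $F\preceq G$ if $\rho(F,G)\ge0$. This measure always has a unit atom at $0$. Since $\rho(F,G)*\rho(G,K)=\rho(F,K)$, the relation is transitive. We call $F_1,\dots,F_n$ a *chain* if $F_1\preceq\dots\preceq F_n$.

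The meaning of the relation comes from a special case of Rost's embedding theorem [10]. We include the short proof.

**Proposition 2:** Let $S_m$ be the sum of $m$ independent lifetimes with law $F$. Then $F\preceq G$ if and only if $G$ is the law of $S_\zeta$ for some finite randomized stopping time $\zeta\ge1$.

*Proof:* Write $\rho=\rho(F,G)$. Given $\zeta$, let $\nu\le U_F$ be the mean occupation measure of $S_0,\dots,S_{\zeta-1}$. Then $\nu+G=\delta+F*\nu$, so $\rho=\nu\ge0$.

Conversely, suppose $\rho\ge0$, and note that $\rho+G=\delta+F*\rho$. Let $p=dG/d(\rho+G)$, so that $p(0)=0$. Stop on arrival at $x$ with probability $p(x)$. Both $\rho$ and the resulting occupation measure solve $\nu=(1-p)(\delta+F*\nu)$. Hence $|\nu-\rho|\le F*|\nu-\rho|$, and taking transforms at $\gamma$ gives $\nu=\rho$. The stopping position therefore has law $p\,(\delta+F*\rho)=G$. Q.E.D.

**Theorem 1:**

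(i) If $F_1,\dots,F_n$ is a chain, then for every weight and all prices there is an optimal stationary policy whose category number is nondecreasing in $t$. In particular, an interval policy is optimal.

(ii) If the fixed horizon problem has an optimal interval policy for every choice of prices, then the categories can be numbered so as to form a chain.

*Proof of (i):* As in Algorithm 1 of [4], we add the categories one at a time. Put $\rho_k=\rho(F_{k-1},F_k)\ge0$ and define
$$B_1=C_1g,\qquad A_k=\rho_k*B_{k-1},\qquad B_k=\min(A_k,C_kg),\qquad V_k=U_k*B_k.\tag{2}$$
These functions are nonnegative, belong to $\mathcal E$, and vanish off $D$. Let $J_1=D$, and let $J_k=\{A_k>C_kg\}$ for $k\ge2$.

We first show that $A_k/g$ and $B_k/g$ are nondecreasing on $D$. Suppose $B_{k-1}=fg$ with $f\ge0$ nondecreasing, as is true for $k=2$. Then
$$\frac{A_k(t)}{g(t)}=\int f(t-x)\,\frac{g(t-x)}{g(t)}\,\rho_k(dx).$$
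Both factors in the integrand are nonnegative and nondecreasing in $t$. So $A_k/g$ is nondecreasing, and so is $B_k/g$.

It follows that $J_k$ is empty or an interval unbounded above. Also $A_k-B_k$, which equals $g\,(A_k/g-C_k)^+$ on $D$, is nondecreasing and vanishes off $J_k$. Since $U_k*A_k=V_{k-1}$, the function
$$\Delta_k=V_{k-1}-V_k=U_k*(A_k-B_k)$$
is also nonnegative, nondecreasing and zero off $J_k$. Consequently, for every $i$,
$$(\delta-F_i)*\Delta_k\ge0,\quad\text{with equality off }J_k.\tag{3}$$

For $t\in D$ let $\pi_k(t)=\max\{j\le k:t\in J_j\}$, which is nondecreasing in $t$. We claim that
$$(\delta-F_i)*V_k\le C_ig\quad(i\le k),\qquad\text{with equality at $t$ when }i=\pi_k(t).$$
For $i=k$ the left side is $B_k$, which is at most $C_kg$ and equals it on $J_k$. For $i<k$ the left side is
$$(\delta-F_i)*V_{k-1}-(\delta-F_i)*\Delta_k,$$
and the claim follows from (3) by induction on $k$.

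Taking $k=n$, we see that $V_n$ solves (1) and that $\pi_n$ selects minimizers. By Proposition 1, $V=V_n$ and $\pi_n$ is optimal.

*Proof of (ii):* By transitivity it is enough to show that any two categories, say 1 and 2, are comparable. Let
$$R=\rho(F_1,F_2)*H=N_1-F_2*N_1 .$$
Then $F_1\preceq F_2$ exactly when $R$ is nondecreasing on $(0,\infty)$. Fix $b>0$ and put $M=\sup_{0<t\le b}R(t)$, which is finite because $R\le N_1$. We show that
$$M>1\quad\text{implies}\quad R(b)=M.\tag{4}$$

Take $C_1=1$ and $C_2=c$ with $1<c<M$, and give every other category a price exceeding $N_1(b)$. Since $V\le N_1$, those other categories are never optimal on $(0,b]$. Since $N_1(0+)=1<c$, category 2 is not optimal for small $t$. An optimal interval policy thus uses category 1 on an initial interval $I$ of $(0,b]$, and category 2 on the remainder $J$.

On $I$ we have $V=N_1$, so (1) gives $N_1\le c+F_2*N_1$ there. That is, $R\le c$ on $I$. As $c<M$, the set $J$ is not empty, and so $b\in J$.

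The function $\Delta=N_1-V\ge0$ vanishes on $I$. On $J$ we have $V=c+F_2*V$ and $N_1=R+F_2*N_1$. Hence
$$\Delta=(R-c)1_J+F_2*\Delta\quad\text{on }(-\infty,b].$$
Solving this renewal equation, and separating the atom of $U_2$ at $0$, we obtain
$$0\le\Delta(b)=\big(U_2*[(R-c)1_J]\big)(b)\le R(b)-c+(M-c)N_2(b).\tag{5}$$
Letting $c\uparrow M$ proves (4).

Now suppose $F_1\preceq F_2$ fails, so that $R(b)<R(a)$ for some $0<a<b$. By (4), $R\le1$ on $(0,b]$, and then $R(b)<1$. Since $N_2-N_1=U_2*(H-R)$, it follows that
$$N_1\le N_2\ \text{ on }(0,b],\qquad N_1(b)<N_2(b).$$
If $F_2\preceq F_1$ also failed, the same statement would hold for some $b'$ with the categories interchanged. The two statements contradict each other at $\min(b,b')$. Q.E.D.

The proof of (i) is constructive.

**Algorithm:** For a chain and a fixed horizon, compute $A_2,\dots,A_n$ from (2). Each is nondecreasing and left continuous, so $J_k=(\tau_k,\infty)$, where
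$$\tau_1=0,\qquad \tau_k=\inf\{t:A_k(t)>C_k\},\qquad \inf\emptyset=\infty.$$
Put $t_k=\min_{j\ge k}\tau_j$ and $t_{n+1}=\infty$. Use category $k$ when the time remaining lies in $(t_k,t_{k+1}]$.

**Theorem 2:** Suppose the categories form a chain and the horizon is fixed. If $t_k<t_{k+1}$, there is a positive measure $\omega_k$ of mass $C_k$ on $[0,t_k]$ such that
$$V(t)=\int N_k(t-s)\,\omega_k(ds),\qquad t_k<t\le t_{k+1}.\tag{6}$$
Moreover, $V$ is concave on $(0,\infty)$ for all prices if and only if every $N_i$ is concave there.

*Proof:* Suppose $\tau_k<\infty$. The function $B_k$ is nondecreasing and left continuous, vanishes for $t\le0$, and equals $C_k$ for $t>\tau_k$. So $B_k=\omega_k*H$ for a measure $\omega_k$ of mass $C_k$ on $[0,\tau_k]$, and $V_k=\omega_k*N_k$. If $t_k<t_{k+1}$, then $t_k=\tau_k$, and $\Delta_{k+1},\dots,\Delta_n$ vanish up to $t_{k+1}$. This gives (6).

Let every $N_i$ be concave. Then $V_1=C_1N_1$ is concave. Assume that $V_{k-1}$ is. The function $V_k$ agrees with $V_{k-1}$ up to $\tau_k$, and is concave beyond $\tau_k$ because $V_k=\omega_k*N_k$. It remains to examine the point $\tau_k$ when $0<\tau_k<\infty$. For $t>\tau_k$,
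$$V_{k-1}(\tau_k)=V_k(\tau_k)\le V_k(t)\le V_{k-1}(t).$$
So $V_k$ is continuous at $\tau_k$, and $V_k'(\tau_k+)\le V_{k-1}'(\tau_k+)\le V_k'(\tau_k-)$. Hence $V_k$ is concave.

Conversely, $V=C_iN_i$ on any given bounded interval once the other prices are high enough. Q.E.D.

For example, exponential distributions with rates $\lambda_1\ge\lambda_2$ have
$$\rho(F_1,F_2)=\delta+(\lambda_1-\lambda_2)e^{-\lambda_2x}\,dx.\tag{7}$$
Exponential categories thus always form a chain. Since $N_k(t)=1+\lambda_kt$, formula (6) is linear with slope $\lambda_kC_k$, and we recover the main theorem of [4].

Smith's elimination rule [12] also extends to chains.

**Proposition 3:** Suppose the categories form a chain and have finite means $\mu_1,\dots,\mu_n$. If $C_i<C_j$ and $C_i/\mu_i\le C_j/\mu_j$, then for every weight $\pi_n$ never uses category $j$.

*Proof:* Suppose $i<j$. The mass of $\rho_k$ is $\hat\rho_k(0+)=\mu_k/\mu_{k-1}$, and $B_{k-1}$ is nondecreasing. So $B_k\le A_k\le(\mu_k/\mu_{k-1})B_{k-1}$. Therefore $A_j\le(\mu_j/\mu_i)C_ig\le C_jg$, and $J_j$ is empty.

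Suppose $i>j$. Since $(\delta-F_j)*V\ge0$ and $\rho(F_j,F_i)\ge\delta$, we have on $D$
$$(\delta-F_j)*V\le(\delta-F_i)*V\le C_ig<C_jg .$$
So $j$ is never a minimizer in (1). Q.E.D.

*Remark:* For constant lifetimes, Proposition 2 says that $F\preceq G$ exactly when the first lifetime divides the second. The chain condition is thus a stochastic form of the divisibility assumption familiar from knapsack problems.

## 2. Decreasing Failure Rate Model

Write $\bar F(x)=F(x,\infty)$. A life distribution has decreasing failure rate (DFR) if $\bar F$ is log-convex on $[0,\infty)$. In that case $\bar F$ is positive and continuous. We use a theorem of Brown [3]: in a renewal process with DFR lifetimes, the age $Z(t)$ of the item in service is stochastically nondecreasing in $t$.

**Proposition 4:** Either of the following implies $F\preceq G$.

(a) $\bar F(y)\bar G(x)\le\bar F(x)\bar G(y)$ for $0\le x\le y$, and at least one of $F,G$ is DFR.

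(b) $F$ and $G$ have locally integrable failure rates with $r_F(x)\ge r_G(y)$ whenever $0<x\le y$.

*Proof:* (a) If $F$ is DFR, conditioning on the last renewal of the $F$ process gives
$$\rho(F,G)[0,t]=\int_{[0,t]}\bar G(t-s)\,U_F(ds)=E\big[(\bar G/\bar F)(Z(t))\big].$$
This is nondecreasing by Brown's theorem.

If $G$ is DFR, the same formula with $F$ and $G$ interchanged shows that $\rho(G,F)[0,t]$ is nonnegative and nonincreasing. So $\rho(G,F)=\delta-\sigma$, where $\sigma\ge0$ is a measure on $(0,\infty)$ of mass at most 1. Its convolution inverse is $\rho(F,G)=\sum_{m\ge0}\sigma^{*m}\ge0$.

(b) The function $r(x)=\sup_{y\ge x}r_G(y)$ is nonincreasing and lies between $r_G$ and $r_F$. It is therefore the failure rate of a DFR distribution $K$, and (a) gives $F\preceq K\preceq G$. Q.E.D.

Thus DFR distributions with pointwise ordered failure rates form a chain. Examples are Weibull or gamma distributions with a common shape at most 1. By (b), failure rates of any form give a chain if they lie in nonoverlapping bands.

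For DFR lifetimes, concavity needs no ordering at all. The case $n=1$ of the next theorem is due to Brown [3]. The induction adapts an argument for renewal sequences that goes back to Kaluza [8].

**Theorem 3:** If every $F_i$ is DFR and the horizon is fixed, then $V$ is concave on $(0,\infty)$ for all prices.

*Proof:* Round all lifetimes up to multiples of $h>0$. Denote the new laws by $F_i^h$ and the new minimal cost by $V^h$. Put $v_m=V^h((m+1)h)-V^h(mh)$ and $q_i(k)=\bar F_i(kh)$. At $t=(m+1)h$, equation (1) says that
$$P_i(m):=\sum_{k=0}^mq_i(k)v_{m-k}\le C_i,\quad\text{with equality for some }i.$$
Set $P_i(-1)=0$, $w_0=v_0$, and $w_m=v_m-v_{m-1}$ for $m\ge1$.

Suppose $m\ge0$ and $w_1,\dots,w_m\le0$. Choose $i$ with $P_i(m)=C_i$. The inequalities $P_i(m-1)\le P_i(m)$ and $P_i(m+1)\le P_i(m)$ read
$$\sum_{k=0}^mq_i(k)w_{m-k}\ge0,\qquad w_{m+1}+\sum_{k=0}^mq_i(k+1)w_{m-k}\le0 .$$
Let $\theta=q_i(m+1)/q_i(m)$. Log-convexity gives $q_i(k+1)\le\theta q_i(k)$ for $k<m$, and equality holds at $k=m$. So the second sum is at least $\theta$ times the first, and $w_{m+1}\le0$. By induction, $V^h(mh)$ is a concave sequence in $m$.

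It remains to let $h\to0$. Since $V$ is nondecreasing and $F_i$ is uniformly continuous, for $t\le b$ we have
$$0\le (F_i*V-F_i^h*V)(t)\le (F_i*V)(t)-(F_i*V)(t-h)\le V(b)\sup_xF_i(x-h,x]\to0.$$
The contraction in Proposition 1 gives
$$\|V^h-V\|_b\le(1-\kappa)^{-1}\max_i\|F_i*V-F_i^h*V\|_b\to0.$$
Taking $h=2^{-l}$ shows that $V$ is concave on the positive dyadic rationals. Being monotone, it is concave on $(0,\infty)$. Q.E.D.

## 3. Gamma Model

In this section the horizon is fixed and
$$\hat F_i(s)=(1+s/\lambda_i)^{-\alpha},\qquad \lambda_1\ge\dots\ge\lambda_n.$$
The case $\alpha=1$ is the model of [4].

We use the following facts about completely monotone (CM) functions on $(0,\infty)$; see [6, XIII.4]. They are exactly the Laplace transforms of positive measures. They are closed under products, mixtures and exponentiation, and under the substitution $z\mapsto z^a$ for $0<a\le1$.

We also use Landau's theorem [14, Ch. II, §5]: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity of the transform.

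**Theorem 4:**

(i) If $0<\alpha\le4$, the categories form a chain. An interval policy is therefore optimal for all $n$, all rates and all prices.

(ii) Let $\alpha>4$ and $n=2$. Take rates $\lambda_1=\lambda$ and $\lambda_2=1$, and prices $C_1=\alpha/\lambda$ and $C_2=\alpha$. For all $\lambda>1$ sufficiently close to 1, each category is the only optimal choice at arbitrarily large values of $t$. Every optimal stationary policy then switches infinitely often.

*Proof of (i):* Proposition 4 covers $\alpha\le1$, so let $1\le\alpha\le4$. Differentiating $\log(1-(1+s/\lambda)^{-\alpha})$ with respect to $\lambda$ gives, for $\rho=\rho(F_1,F_2)$,
$$\hat\rho(s)=\frac{1-\hat F_2(s)}{1-\hat F_1(s)}=\exp\int_{\lambda_2}^{\lambda_1}\alpha\,\psi(1+s/\lambda)\,\frac{d\lambda}{\lambda},\qquad \psi(z)=\frac{z-1}{z(z^\alpha-1)}.$$
By uniqueness of Laplace transforms it suffices to show that $\psi$ is CM.

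The function $\chi_\beta(z)=(z-1)/(z^\beta-1)$ is CM for $1\le\beta\le2$. This is clear at $\beta=1$ and $\beta=2$. For $1<\beta<2$ it is holomorphic off $(-\infty,0]$, has continuous boundary values on both sides of that cut, is bounded near $0$, and tends to zero at infinity. Cauchy's formula therefore gives
$$\chi_\beta(z)=\frac{|\sin\pi\beta|}{\pi}\int_0^\infty\frac{(1+y)\,y^\beta}{|y^\beta e^{\mathrm i\pi\beta}-1|^2}\,\frac{dy}{z+y},$$
which is CM. (An equivalent formula appears in Simon [11].)

If $\alpha\le2$, then $\psi(z)=\chi_\alpha(z)/z$ is CM. If $2\le\alpha\le4$, write
$$\psi(z)=\chi_{\alpha/2}(z)\cdot z^{-(1-\alpha/4)}\cdot\frac1{w(1+w^2)},\qquad w=z^{\alpha/4}.$$
The function $1/(w(1+w^2))$ is the transform of $1-\cos x\ge0$. So all three factors are CM in $z$.

*Proof of (ii):* Put $d_i=H-(V-F_i*V)/C_i$. By Proposition 1, $0\le d_i\le1$ and $d_1d_2=0$. Category $i$ is optimal at $t>0$ exactly when $d_i(t)=0$. We suppose that one of the $d_i$ vanishes for all large $t$, and derive a contradiction when $\lambda$ is near 1.

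Let
$$\varphi(s)=\frac{1-(1+s)^{-\alpha}}{\alpha s}.$$
This function is holomorphic for $\operatorname{Re}s>-1$ and positive for real $s>-1$. Its zeros in that half-plane are finite in number and lie on the circle $|1+s|=1$. Because $\alpha>4$, one of them is $s_0=e^{2\pi\mathrm i/\alpha}-1$.

Since $V\le C_1N_1$ grows at most linearly, for $\operatorname{Re}s>0$ we have
$$1/s-\hat d_1(s)=s\hat V(s)\varphi(s/\lambda),\qquad 1/s-\hat d_2(s)=s\hat V(s)\varphi(s).$$
Eliminating $\hat V$ gives
$$\varphi(s)\hat d_1(s)-\varphi(s/\lambda)\hat d_2(s)=\frac{\varphi(s)-\varphi(s/\lambda)}{s}.\tag{8}$$

The right side is holomorphic for $\operatorname{Re}s>-1$, and one of the $\hat d_i$ is entire. So the other continues meromorphically to this half-plane, with no real pole. By Landau's theorem both transforms converge absolutely for $\operatorname{Re}s>-1$, and (8) holds there. The point $s_0/\lambda$ lies strictly inside the circle $|1+s|=1$, so $\varphi(s_0/\lambda)\ne0$. Hence (8) gives
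$$\hat d_2(s_0)=1/s_0.\tag{9}$$

We now show that $d_2$ is too small to satisfy (9). Independently of $\lambda$, fix $\theta$ with $-\operatorname{Re}s_0<\theta<1$ such that $\varphi$ has no zero on the line $\ell=\{\operatorname{Re}s=-\theta\}$. On $\ell$ put
$$q(s)=\frac{\varphi(s/\lambda)}{\varphi(s)}-1=\lambda\,\frac{1-(1+s/\lambda)^{-\alpha}}{1-(1+s)^{-\alpha}}-1,\qquad \varepsilon=\sup_\ell|q| .$$
The last denominator is bounded away from zero on $\ell$, and the numerator converges to it uniformly on $\ell$ as $\lambda\downarrow1$. So $\varepsilon\to0$, and we may assume $\varepsilon\le\frac12$. On $\ell$, equation (8) becomes
$$\hat d_1-\hat d_2=q\,(\hat d_2-1/s).\tag{10}$$

Write $\|d\|^2=\int_0^\infty e^{2\theta t}d(t)^2\,dt$. One of the $d_i$ has bounded support, so its transform is square integrable on $\ell$. By (10), so is the transform of the other. Plancherel's theorem thus applies to both. Using $d_1d_2=0$ for the first inequality, we get
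$$\|d_2\|\le\|d_1-d_2\|\le\varepsilon\big(\|d_2\|+(2\theta)^{-1/2}\big).$$
Hence $\|d_2\|\le2\varepsilon(2\theta)^{-1/2}$. By (9) and the Cauchy–Schwarz inequality,
$$\frac1{|s_0|}\le\frac{\|d_2\|}{\sqrt{2(\theta+\operatorname{Re}s_0)}}\le\frac{\varepsilon}{\sqrt{\theta(\theta+\operatorname{Re}s_0)}} .$$
This is false for $\lambda$ close to 1. Q.E.D.

*Remark 1:* The distributions in (ii) are IFR and are ordered by likelihood ratio. These two properties together therefore place no bound on the number of switches.

*Remark 2:* For finite means, $\hat\rho(F,G)$ is a constant times the ratio of the transforms of the equilibrium distributions of $G$ and $F$. So (i) amounts to self-decomposability of the equilibrium distribution of a gamma law with $\alpha\le4$. Infinite divisibility of equilibrium distributions is studied in [13], and an oscillation of Mittag-Leffler functions for $\alpha>4$ is noted in [11].

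## 4. Random Termination and Discounting

Suppose now that the system must run until a random time $T>0$, which is independent of the lifetimes and is not known in advance. A purchase at elapsed time $s$ is made only if $T>s$. With $t=-s$, this is the model of Section 1 with
$$g(t)=P(T>-t).$$
Here $g$ is a weight exactly when $T$ is IFR, that is, when $P(T>s)$ is log-concave. A policy is called optimal if it is optimal from every $s\ge0$ with $P(T>s)>0$.

**Theorem 5:** For a horizon $T$ with finite mean, the following are equivalent.

(a) $T$ is IFR.

(b) For every chain and all prices, there is an optimal policy whose category number is a nonincreasing function of the elapsed time.

(c) The conclusion of (b) holds for every two exponential categories with $\lambda_1>\lambda_2$ and all prices.

*Proof:* Theorem 1(i) shows that (a) implies (b). By (7), (b) implies (c).

Assume (c), and take $\lambda_1=2\lambda$, $\lambda_2=\lambda$ and $C_1=1$. Always using category 1 costs $N=U_1*g$. Since $ET<\infty$, both $N$ and $U_2*g$ are finite and nondecreasing, and they tend to $0$ at $-\infty$. By (7),
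$$R:=N-F_2*N=g+g_\lambda,\qquad g_\lambda(t)=\lambda\int_0^\infty e^{-\lambda x}g(t-x)\,dx .$$

Fix $b\le0$ in $D$. Let $M\in[1,2]$ be the supremum of $R/g$ over $D\cap(-\infty,b]$, and take $C_2=c<M$. The policy given by (c) uses category 1 on a lower part $I$ of $D\cap(-\infty,b]$, possibly empty, and category 2 on the remainder $J$.

We repeat the argument leading to (5). On $I$ we have $V=N$, so optimality gives $R\le cg$ there. Hence $b\in J$. The function $\Delta=N-V$ satisfies $0\le\Delta\le N$ and
$$\Delta=(R-cg)1_J+F_2*\Delta\quad\text{on }(-\infty,b].$$
Iterating this equation, and using $N(-\infty)=0$ to discard the remainder, we obtain
$$0\le\Delta(b)\le R(b)-cg(b)+(M-c)(U_2*g)(b).$$
Letting $c\uparrow M$ gives $R(b)/g(b)=M$.

Thus $g_\lambda/g$ is nondecreasing on $D\cap(-\infty,0]$. It is also nondecreasing on $[0,\infty)$, where $g=1$. Now $g_\lambda$ is positive and locally absolutely continuous on the open interval $D$, and zero elsewhere. On $D$,
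$$(\log g_\lambda)'=\lambda\,(g/g_\lambda-1)\quad\text{almost everywhere},$$
and the right side is nonincreasing. So $g_\lambda$ is log-concave. Since $g$ is left continuous, $g_\lambda\to g$ pointwise as $\lambda\to\infty$. Therefore $g$ is log-concave, which is (a). Q.E.D.

*Remark:* For exponential lifetimes, the implication from (a) to (b) is the theorem of Derman and Smith [5]. Discounting at rate $\eta>0$ multiplies $g(t)$ by $e^{\eta t}$, which again gives a weight. Theorem 1(i) and Proposition 3 therefore also hold with discounting, for fixed and for IFR horizons.
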